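# A Short Proof of the Second-order Expansion of EPMC for Ridge-type Linear Discrimination in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kubokawa, Hyodo and Srivastava (2011) expanded to second order the expected probability of misclassification (EPMC) of a ridge-type linear rule for two normal populations, when the dimension $p$ and the degrees of freedom $n$ satisfy $p/n\to\gamma\in(0,1)$. Their derivation rests on third and fourth moments of the inverted Wishart matrix. We give a short proof that uses neither. Only the direction of the discriminant vector matters, and this direction is described by a least squares coefficient, on which the ridge acts as a small perturbation.

Under the original conditions, the remainder is $O(\nu n^{-3/2}+\nu^2n^{-2})$. Here $\nu^2=1+\delta'\Sigma^{-3}\delta+\operatorname{tr}\Sigma^{-2}/p$, where $\delta$ is the mean difference and $\Sigma$ the covariance matrix. This gives the original rate $O(n^{-3/2})$ when $\nu$ is bounded, as the original proof tacitly supposes. We show that the expansion can fail when $\nu$ is unbounded, and we correct one misprinted coefficient.

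*Key words and phrases:* Expected probability of misclassification, high dimension, least squares, linear discriminant analysis, ridge-type estimator, second-order expansion.

## 1 Introduction

An observation $x$ is to be assigned to one of the populations $\Pi_i:\mathcal N_p(\mu_i,\Sigma)$, $i=1,2$, whose parameters are unknown. Training samples of sizes $N_1$ and $N_2$ supply the means $\bar x_1,\bar x_2$ and the pooled matrix of sums of squares and products $S\sim\mathcal W_p(\Sigma,n)$, where $N=N_1+N_2$ and $n=N-2$. Ridge-type linear discriminant analysis (RLDA), in the form of Srivastava and Kubokawa (2007), chooses $\Pi_1$ when the statistic

$$
W_\lambda=n(\bar x_1-\bar x_2)'(S+\hat\lambda I)^{-1}\Big\{x-\frac{\bar x_1+\bar x_2}{2}\Big\},\qquad \hat\lambda=c_n\frac{\operatorname{tr}S}{np},
$$

is positive. The constants satisfy $0\le c_n=O(1)$, and $c_n=0$ gives ordinary linear discriminant analysis (LDA). Our object is the EPMC

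$$e_\lambda(2|1)=P[W_\lambda<0\mid x\in\Pi_1].$$

For LDA with $p$ proportional to $n$, Fujikoshi (2000) represented the statistic by independent normal and chi-square variables. Second-order results were then obtained by Tonda and Wakaki (2003) and, with error $O(N^{-2})$, by Yamada, Sakurai and Fujikoshi (2017). These works rely on the affine invariance of LDA, which the ridge destroys. Dobriban and Wager (2018) and Wang and Jiang (2017) found first-order limits for a much larger ridge, of order $n$.

The second-order expansion for RLDA is Theorem 2.2 of Kubokawa, Hyodo and Srivastava (2011), hereafter KHS, and we know of no other derivation. All our references to KHS concern the discussion paper. Their argument has two difficulties:

(I) The conditional mean and variance of $W_\lambda$ are expanded in powers of $S^{-1}$. This calls for inverted Wishart moments up to order four, found from the Stein–Haff identity and a system of six linear equations, and then for seven separate evaluations.

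(II) The remainders are bounded only in probability, whereas the theorem concerns an expectation.

To avoid (I), we rescale the whitened discriminant vector so that it lies in a hyperplane determined by the sample means. Without the ridge it is then a conditionally normal regression coefficient, and the effect of the ridge is given by one linear equation. To settle (II), we bound every remainder in moments.

The regression representation is classical (Muirhead (1982), Theorem 3.2.10). Versions of it appear in Bowker (1961), Reed, Mallett and Brennan (1974), and Bodnar, Mazur, Ngailo and Parolya (2017). Conditioning on the training data and expanding $\Phi$ follows Tonda and Wakaki (2003) and KHS. What we add is the treatment of the ridge within this representation.

We prove the expansion under the conditions (A1)–(A3) of KHS, with no restriction on $N_1/N_2$. Three points in the printed statement need attention.

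- The remainder is $O(\nu n^{-3/2}+\nu^2n^{-2})$, hence $O(n^{-3/2})$ for bounded $\nu$. KHS use this boundedness without listing it, and their statement is false under (A1)–(A3) alone (Remark 3.1).
- The coefficient $H_1$ must be taken from their equation (A.31). The version in their Theorem 2.1 has a spurious term (Remark 3.2).
- We use $\lambda=c_n\operatorname{tr}\Sigma/p$, as their Appendix A.2 does, rather than its limit (Remark 3.3).

Section 2 proves the expansion in a compact form. Section 3 checks that this form equals the formula of KHS, and Section 4 concludes. Three standard moment bounds are collected in the appendix.

## 2 Second-order Expansion of EPMC

Put $m=n-p$, $\delta=\mu_1-\mu_2$, $\Delta^2=\delta'\Sigma^{-1}\delta$, $B=\Sigma^{-1}$ and $\lambda=c_n\operatorname{tr}\Sigma/p$. The conditions of KHS are these.

(A1) $n>p+7$, and $n,p\to\infty$ with $p/n\to\gamma\in(0,1)$.

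(A2) $\Delta^2=O(1)$.

(A3) $\operatorname{tr}\Sigma^i/p$ has a finite limit for $i=-1,1,2$.

We also write

$$
q=\Delta^2+p(N_1^{-1}+N_2^{-1}),\qquad r=\frac{\Delta^2+p(N_2^{-1}-N_1^{-1})}{q},\qquad \eta=-\frac12\sqrt{\frac{qm}{n}},\qquad w=\eta r,
$$

$$
\nu^2=1+\delta'\Sigma^{-3}\delta+\operatorname{tr}\Sigma^{-2}/p,\qquad \rho=\nu n^{-3/2}+\nu^2n^{-2}.
$$

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\Phi,\phi$ are the standard normal distribution function and density. Note that $q\ge4p/N$ is bounded away from zero. Also $\nu=O(n)$, because $\|B\|\le\|B\|_F\le\operatorname{tr}B=O(p)$.

We write $Z=O_*(\varepsilon_n)$ if $E|Z|^s=O(\varepsilon_n^s)$ for every fixed $s\ge1$. By Hölder's inequality, such orders multiply regardless of dependence, and they pass to expectations. We use the following standard facts (see the appendix).

(F1) A polynomial of degree at most two in normal variables differs from its mean by $O_*$ of its standard deviation. Moreover, $|Mg|=O_*(\varepsilon_n)$ if $g$ is standard normal given $M$ and $\|M\|_F=O_*(\varepsilon_n)$.

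(F2) As $j\to\infty$, both $\chi_j^2/j$ and its reciprocal are $1+O_*(j^{-1/2})$.

(F3) If $A\sim\mathcal W_p(I,n)$ and (A1) holds, then $\|A^{-1}\|=O_*(n^{-1})$.

We first whiten the data. Let

$$
A=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad d=(q\Sigma)^{-1/2}(\bar x_1-\bar x_2),\qquad y=(q\Sigma)^{-1/2}(2\mu_1-\bar x_1-\bar x_2).
$$

Then $A\sim\mathcal W_p(I,n)$ is independent of the jointly normal pair $(d,y)$. Both vectors have mean $\xi=(q\Sigma)^{-1/2}\delta$ and covariance $aI$, and their cross-covariance is $bI$, where $a=(N_1^{-1}+N_2^{-1})/q$ and $b=(N_2^{-1}-N_1^{-1})/q$. With $D=|\xi|^2$, summing over coordinates gives

$$
\begin{gathered}
E|d|^2=E|y|^2=D+pa=1,\qquad E[d'y]=D+pb=r,\\
s_1:=\operatorname{Var}(d'y)=p(a^2+b^2)+2D(a+b),\qquad s_2:=\operatorname{Var}(|d|^2)=2pa^2+4Da,\\
s_{12}:=\operatorname{Cov}(d'y,|d|^2)=2pab+2D(a+b),\\
\beta_1:=E[y'Bd]=\xi'B\xi+b\operatorname{tr}B,\qquad \beta_2:=E[d'Bd]=\xi'B\xi+a\operatorname{tr}B.
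\end{gathered}\tag{2.1}
$$

Since $|b|\le a\le1/p$ and $D\le1$, (F1) yields

$$
|d|^2,\ |y|^2=1+O_*(n^{-1/2}),\qquad d'y=r+O_*(n^{-1/2}),\qquad |Bd|,\ |By|=O_*(\nu).\tag{2.2}
$$

Projecting $d$ orthogonally to $\xi$ gives $|d|^2\ge a\chi^2_{p-1}$. As $1/(pa)\le1+N\Delta^2/(4p)$, (F2) shows that $1/|d|=O_*(1)$.

Let $v_\lambda$ and $v_0$ be the positive multiples of $(A+\hat\lambda B)^{-1}d$ and $A^{-1}d$ that lie in the hyperplane $d+d^\perp$. The statistic $W_\lambda$ has the sign of $v_\lambda'\{\Sigma^{-1/2}(x-\mu_1)+\sqrt q\,y/2\}$. Conditioning on the training data therefore gives

$$
e_\lambda(2|1)=E\,\Phi\Big(-\frac{\sqrt q\;y'v_\lambda}{2|v_\lambda|}\Big)=E f(X_\lambda,Y_\lambda),\tag{2.3}
$$

where

$$
f(z_1,z_2)=\Phi\Big(\frac{w+\eta z_1}{\sqrt{1+z_2}}\Big),\qquad X_\lambda=y'v_\lambda-r,\qquad Y_\lambda=\frac mn|v_\lambda|^2-1.
$$

The variables $X_0,Y_0$ are defined in the same way from $v_0$.

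Let $P=I-dd'/|d|^2$, and let $C$ be the inverse of $PAP$ on $d^\perp$, extended by $Cd=0$. Restricting a quadratic form cannot lower its least eigenvalue, so $\|C\|\le\|A^{-1}\|$.

**Lemma 2.1** *Assume (A1) and condition on $(d,y)$. Then $v_0=d+t$ with $t=|d|C^{1/2}g$, where $g$ is standard normal in $d^\perp$ and independent of $C$. Moreover,*

$$
g'Cg\sim\frac{\chi^2_{p-1}}{\chi^2_{m+2}},\qquad E[C]=\frac Pm,\qquad E[C^2]=\frac{(n-1)P}{(m+1)m(m-2)},
$$

*where the two chi-square variables are independent.*

**Proof.** Rotate $d$ onto the first axis and write $A=Z'Z$, where $Z$ is an $n\times p$ standard normal matrix. Regress the first column of $Z$ on the matrix $Z_2$ of the remaining columns. Given $Z_2$, the coefficient vector $\hat\theta\sim\mathcal N(0,(Z_2'Z_2)^{-1})$ and the residual sum of squares $\chi^2_{m+1}$ are independent. By block inversion, the first column of $A^{-1}$ is $(1,-\hat\theta')'/\chi^2_{m+1}$. Hence

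$$
A^{-1}d=(d+|d|C^{1/2}g)/\chi^2_{m+1},
$$

with $C$, $g$ and $\chi^2_{m+1}$ independent. This proves the first assertion.

The matrix $C$ is itself an inverted Wishart matrix on $d^\perp$, so the same formula applies in one dimension less. For a fixed nonzero $u\in d^\perp$,

$$
Cu=(u+|u|\tilde C^{1/2}\tilde g)/\chi^2_{m+2},\qquad \tilde Cu=0,\quad\|\tilde C\|\le\|C\|.\tag{2.4}
$$

Thus $u'Cu=|u|^2/\chi^2_{m+2}$. This gives $E[C]$ and, on taking $u=g$, the law of $g'Cg$. In the same way $E\operatorname{tr}\tilde C=(p-2)/(m+1)$. Then (2.4) gives

$$
E|Cu|^2=\frac{|u|^2}{m(m-2)}\Big(1+\frac{p-2}{m+1}\Big),
$$

which is the formula for $E[C^2]$. ∎

The moments for LDA can now be read off.

**Lemma 2.2** *Assume (A1). Then $X_0,Y_0=O_*(n^{-1/2})$, $E[X_0]=0$ and $E[Y_0]=-1/n$. With errors $O(n^{-3/2})$,*

$$
E[X_0^2]=s_1+\frac{1-r^2}{m},\qquad E[Y_0^2]=s_2+\frac{2p}{nm},\qquad E[X_0Y_0]=s_{12}.
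$$

**Proof.** We have $X_0=(d'y-r)+y't$ and $Y_0=|d|^2L-1$, where $L=(m/n)(1+g'Cg)$. By Lemma 2.1, $L$ is independent of $(d,y)$. From (F2) and the mean and variance of the $F$ distribution,

$$
L=1+O_*(n^{-1/2}),\qquad E[L]=1-\frac1n,\qquad \operatorname{Var}(L)=\frac{2(p-1)(n-1)}{n^2(m-2)}=\frac{2p}{nm}+O(n^{-2}).
$$

By independence, $\operatorname{Var}(Y_0)=s_2E[L^2]+\operatorname{Var}(L)$ and $\operatorname{Cov}(d'y,Y_0)=s_{12}E[L]$.

The term $y't$ is $O_*(n^{-1/2})$ by (F1) and (F3). It is odd in $g$, so it has mean zero and is uncorrelated with $d'y$ and $Y_0$. Finally, by (2.2),

$$
E(y't)^2=E[|d|^2y'Cy]=\frac1mE\big[|d|^2|y|^2-(d'y)^2\big]=\frac{1-r^2}{m}+O(n^{-3/2}).\qquad∎
$$

The next lemma gives the whole effect of the ridge.

**Lemma 2.3** *Assume (A1)–(A3). Then $X_\lambda-X_0$ and $Y_\lambda-Y_0$ are $O_*(\nu/n)$, and*

$$
E[X_\lambda-X_0]=-\frac\lambda m(\beta_1-r\beta_2)+O(\rho),\qquad E[Y_\lambda-Y_0]=-\frac{2\lambda\operatorname{tr}B}{m^2}+O(\rho).
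$$

**Proof.** The vector $h=v_\lambda-v_0$ lies in $d^\perp$, so

$$
X_\lambda-X_0=y'h,\qquad Y_\lambda-Y_0=\frac mn(2t'h+|h|^2).\tag{2.5}
$$

Subtracting $PAv_0=0$ from $P(A+\hat\lambda B)v_\lambda=0$ gives $PAh=-\hat\lambda PB(v_0+h)$. Multiply this equation by $C$, and separately by $h'$, using $\hat\lambda h'Bh\ge0$. We obtain

$$
h=-\hat\lambda CB(v_0+h),\qquad |h|\le\hat\lambda\|C\|\,|Bv_0|.\tag{2.6}
$$

We next bound the factors. The statistic $\hat\lambda$ has mean $\lambda=O(1)$ and variance $2c_n^2\operatorname{tr}\Sigma^2/(np^2)$, so $\hat\lambda=\lambda+O_*(n^{-1})$ by (F1). Since $\|B\|_F\le\nu\sqrt p$, (F1) and (F3) give

$$
|Bt|=|d|\,|BC^{1/2}g|=O_*(\nu),\qquad |BCt|=|d|\,|BC^{3/2}g|=O_*(\nu/n).
$$

The same argument applied to (2.4) with $u=Py$ gives $|BCy|=O_*(\nu/n)$, because $|BPy|\le|By|+|Bd||y|/|d|=O_*(\nu)$.

The inequality in (2.6) now shows that $|h|=O_*(\nu/n)$. With (2.5) and $\nu=O(n)$, this proves the first assertion. Since $|v_0|=O_*(1)$, the identity in (2.6) gives, for $u=y$ and for $u=t$,

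$$
u'h=-\hat\lambda(BCu)'(v_0+h)=-\lambda\,u'CB(d+t)+O_*(\nu^2n^{-2}).\tag{2.7}
$$

Terms odd in $g$ have mean zero, so only two expectations remain. By Lemma 2.1 and (2.2),

$$
\begin{aligned}
E[y'CBd]&=\frac1mE\Big[y'Bd-\frac{d'y}{|d|^2}\,d'Bd\Big]=\frac{\beta_1-r\beta_2}{m}+O(\nu n^{-3/2}),\\
E[t'CBt]&=E\big[|d|^2\operatorname{tr}(C^2B)\big]=\frac{(n-1)(\operatorname{tr}B-\beta_2)}{(m+1)m(m-2)}=\frac{n\operatorname{tr}B}{m^3}+O(\nu n^{-2}).
\end{aligned}
$$

Substitution in (2.7) and (2.5) completes the proof. ∎

Collect the moments from the last two lemmas in the vector

$$
k=\Big(-\frac\lambda m(\beta_1-r\beta_2),\ \ -\frac1n-\frac{2\lambda\operatorname{tr}B}{m^2},\ \ s_1+\frac{1-r^2}{m},\ \ s_2+\frac{2p}{nm},\ \ s_{12}\Big).
$$

Direct differentiation shows that the quadratic Taylor polynomial of $f$ at the origin is $T(z)=\Phi(w)+\phi(w)\mathcal H(z_1,z_2,z_1^2,z_2^2,z_1z_2)$, where $\mathcal H$ is the linear form

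$$
\mathcal H(k_1,\dots,k_5)=\eta k_1-\frac w2k_2-\frac{w\eta^2}{2}k_3+\frac{w(3-w^2)}{8}k_4-\frac{\eta(1-w^2)}{2}k_5.
$$

**Theorem 2.1** *Assume (A1)–(A3). Then*

$$
e_\lambda(2|1)=\Phi(w)+\phi(w)\mathcal H(k)+O(\nu n^{-3/2}+\nu^2n^{-2}).
$$

**Proof.** We claim that the derivatives of $f$ of orders one to three are bounded on $|z|\le1/4$, uniformly in $n$. Each is the density $\phi$, evaluated at the argument of $\Phi$, times a polynomial in $\eta$ of degree at most five with bounded coefficients. If $|r|\le1/2$, then $q$ and hence $\eta$ are bounded, because

$$
q(1-|r|)\le2\Delta^2+2p/\max(N_1,N_2)=O(1).
$$

If $|r|>1/2$, the argument of $\Phi$ has modulus at least $|\eta|/5$, and $\phi$ absorbs the powers of $\eta$. This proves the claim.

It follows that, for a constant $K$ and all $z,\zeta$ with $z+\zeta$ in the domain of $f$,

$$
|f(z+\zeta)-T(z)-\nabla f(0)'\zeta|\le K\big(|z|^3+|z||\zeta|+|\zeta|^2\big).\tag{2.8}
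$$

For $|z|,|\zeta|\le1/8$ this is Taylor's theorem. Otherwise, $0\le f\le1$ makes the left side $O(1+|z|^2+|\zeta|)$, which the right side dominates.

Take $z=(X_0,Y_0)$ and $\zeta=(X_\lambda-X_0,\,Y_\lambda-Y_0)$. By Lemmas 2.2 and 2.3, the right side of (2.8) has expectation $O(\rho)$, and

$$
E[T(z)+\nabla f(0)'\zeta]=\Phi(w)+\phi(w)\mathcal H(k)+O(\rho).
$$

The theorem follows from (2.3). ∎

For LDA we have $\zeta=0$, so Lemma 2.3 is not needed and $\nu$ does not enter.

**Corollary 2.1** *Under (A1) and (A2), the EPMC of LDA is $\Phi(w)+\phi(w)\mathcal H(k)|_{\lambda=0}+O(n^{-3/2})$.*

## 3 Agreement with the Original Formula

Only algebra remains. KHS express the expansion through $U_0=-nqr/(2m)$, $V_0=n^3q/m^3$ and

$$
H=\frac1{V_0^{1/2}}\Big\{H_U-\frac{U_0}{2V_0}(H_V+H_1)+\frac{U_0}{8V_0^2}\Big(3-\frac{U_0^2}{V_0}\Big)H_2-\frac1{2V_0}\Big(1-\frac{U_0^2}{V_0}\Big)H_{12}\Big\}.
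$$

Their coefficients, with $H_1$ taken from their (A.31), are

$$
\begin{aligned}
H_U&=-\frac{nqr}{2m^2}+\frac{\lambda n}{2m^2}\Big\{\delta'\Sigma^{-2}\delta+\frac{\operatorname{tr}B}{m}\Big(\Delta^2+n\frac{N_1-N_2}{N_1N_2}\Big)\Big\},\\
H_V&=\frac{n^2(4n-m)q}{m^4}-\frac{2\lambda n^3}{m^4}\Big\{\delta'\Sigma^{-2}\delta+\frac{\operatorname{tr}B}{m}\Big(2\Delta^2+\frac{N(n+p)}{N_1N_2}\Big)\Big\},\\
H_1&=\frac{n^2}{2m^3}\Big\{\Delta^4+pn\frac{(N_1-N_2)^2}{N_1^2N_2^2}+\frac{2n}{N_2}\Big(\Delta^2+\frac p{N_1}\Big)\Big\},\\
H_2&=\frac{2n^5}{m^7}\Big\{(4n+p)\Delta^4+\{pn+(n+p)^2\}\Big(\frac{2N\Delta^2}{N_1N_2}+\frac{N^2p}{N_1^2N_2^2}\Big)\Big\},\\
H_{12}&=-\frac{n^4}{m^5}\Big\{2\Delta^4+(n+p)\Big(\frac{2\Delta^2}{N_2}+p\frac{N_1^2-N_2^2}{N_1^2N_2^2}\Big)\Big\}.
\end{aligned}
$$

**Theorem 3.1** (Theorem 2.2 of KHS, corrected) *Assume (A1)–(A3). Then*

$$
e_\lambda(2|1)=\Phi(U_0V_0^{-1/2})+\phi(U_0V_0^{-1/2})H+O(\nu n^{-3/2}+\nu^2n^{-2}).
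$$

*The remainder is $O(n^{-3/2})$ if $\delta'\Sigma^{-3}\delta$ and $\operatorname{tr}\Sigma^{-2}/p$ are bounded, and in particular if the least eigenvalue of $\Sigma$ is bounded away from zero.*

**Proof.** Put $\kappa=-nq/(2m)$. Then $U_0=\kappa r$ and $\eta=\kappa V_0^{-1/2}$. Hence $w=U_0V_0^{-1/2}$ and $H=\mathcal H(k^*)$, where

$$
k^*=\Big(\frac{H_U}{\kappa},\ \frac{H_V}{V_0},\ \frac{H_1}{\kappa^2},\ \frac{H_2}{V_0^2},\ \frac{H_{12}}{\kappa V_0}\Big).
$$

By Theorem 2.1 it suffices to show that $\mathcal H(k^*)=\mathcal H(k)$. From (2.1),

$$
2D^2+ps_1=1+r^2,\qquad 2D^2+ps_2=2,\qquad 2D^2+ps_{12}=2r.
$$

Substitute $\Delta^2=qD$, $2/N_1=q(a-b)$, $2/N_2=q(a+b)$, $n=m+p$ and $pn+(n+p)^2=nm+p(4n+p)$. With $\alpha=(1-\lambda\beta_2)/m-\lambda\operatorname{tr}B/m^2$, we find

$$
\begin{aligned}
k_1^*&=\frac{r-\lambda\beta_1}{m}-\frac{\lambda r\operatorname{tr}B}{m^2}&&=k_1+r\alpha,\\
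k_2^*&=\frac{4-2\lambda\beta_2}{m}-\frac1n-\frac{4\lambda\operatorname{tr}B}{m^2}&&=k_2+2\alpha+\frac2m,\\
k_3^*&=\frac{2D^2+ns_1}{m}&&=k_3+\frac{2r^2}{m},\\
k_4^*&=s_2+\frac{(4n+p)(2D^2+ps_2)}{nm}&&=k_4+\frac8m,\\
k_5^*&=\frac{4D^2+(n+p)s_{12}}{m}&&=k_5+\frac{4r}{m}.
\end{aligned}
$$

Thus

$$
k^*-k=\alpha\,(r,2,0,0,0)+\frac2m\,(0,1,r^2,4,2r).
$$

Since $w=\eta r$, the form $\mathcal H$ vanishes on both vectors. ∎

**Remark 3.1** Some restriction beyond (A1)–(A3) is needed for the rate $O(n^{-3/2})$. By (2.1), $\beta_1-r\beta_2=(a-b)(p\,\xi'B\xi-D\operatorname{tr}B)$. The contribution of the ridge is therefore

$$
H-H|_{\lambda=0}=\lambda\Big\{\frac{w\operatorname{tr}\Sigma^{-1}}{m^2}+\frac{p\,\delta'\Sigma^{-2}\delta-\Delta^2\operatorname{tr}\Sigma^{-1}}{N_1(mn)^{1/2}q^{3/2}}\Big\}.\tag{3.1}
$$

Take $N_1=N_2=p$, $\Sigma=\operatorname{diag}(1/p,1,\dots,1)$, $\delta=(p^{-1/2},0,\dots,0)'$ and $c_n=c$. Conditions (A1)–(A3) hold for large $p$, with $\Delta^2=1$, $q=3$ and $\delta'\Sigma^{-2}\delta=p$. Then $w\to-1/\sqrt{24}$, and (3.1) gives $H\to c/\sqrt{54}$.

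For large $c$ the approximation has a limit greater than one, so its error does not even tend to zero. Here $\nu$ has order $n$, and our remainder bound is attained.

The proof of Lemma 2.1 in KHS treats $\delta'(S/n)^{-3}\delta$ and $z'(S/n)^{-3}z/n$, with $z\sim\mathcal N_p(0,\Sigma)$, as $O_p(1)$. These are the sample counterparts of the condition $\nu=O(1)$.

**Remark 3.2** In Theorem 2.1 of KHS, the braces of $H_1$ contain a further term $2p(N_1-N_2)\Delta^2/(N_1N_2)$, which is absent from their calculation (A.31). It would change $H$ by $-2w\eta^2pbD/m$. This has exact order $1/n$ when, for example, $\Sigma=I$, $\Delta=1$ and $N_1=2N_2$. By Theorem 3.1, the term must be deleted.

**Remark 3.3** The approximation is affine in $\lambda$ with slope $O(\nu/n)$. Hence $\lambda$ may be changed by $O(n^{-1/2})$ without affecting either theorem. In particular, $c_n\operatorname{tr}\Sigma/p$ may be replaced by its limit if it converges at that rate. KHS presuppose this when they state that $\hat\lambda$ differs from the limit by $O_p(n^{-1})$.

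## 4 Concluding Remarks

The proof uses one regression formula, one perturbation equation (2.6) and one Taylor inequality (2.8). The only matrix moments required are $E[C]$ and $E[C^2]$, and both follow from the regression formula.

The two null vectors of $\mathcal H$ in Section 3 explain part of the saving. They correspond to the mean and the variance of a random rescaling of the discriminant vector. Such a rescaling enters all five coefficients of KHS, but it has no effect on the classification. The estimation of EPMC, treated in Section 3 of KHS, is not considered here.

## A Appendix

### A.1 Standard moment bounds

**(F1).** Let $Q$ be a polynomial of degree at most two in jointly normal variables. Then $(E|Q|^s)^{1/s}\le K_s(EQ^2)^{1/2}$, where $K_s$ depends only on $s$ (Janson (1997), Theorem 5.10). Applying this to $Q-EQ$ gives the first statement. For the second, condition on $M$ and take $Q=|Mg|^2$, for which $E[Q^2\mid M]\le3\|M\|_F^4$.

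**(F2).** The statement for $\chi_j^2/j$ is a case of (F1). For each fixed positive integer $s$,

$$
E(j/\chi_j^2)^s=\frac{j^s}{(j-2)\cdots(j-2s)}\to1.
$$

Hence $j/\chi_j^2-1=(j/\chi_j^2)(1-\chi_j^2/j)=O_*(j^{-1/2})$.

**(F3).** For $n\ge p\ge2$ and $x>0$, the least eigenvalue $\ell$ of $A$ satisfies

$$
P(\ell\le x)\le\frac{(nx)^{(m+1)/2}}{(m+1)!}
$$

(Chen and Dongarra (2005), Lemma 3.3 and the proof of Lemma 4.1). Since $j!\ge(j/e)^j$, this gives $P(n\|A^{-1}\|\ge x)\le(K/x)^{(m+1)/2}$, where $K=\{en/(m+1)\}^2$ is bounded under (A1). Integrating the tail gives $E(n\|A^{-1}\|)^s\le2K^s$ once $m+1\ge4s$.
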